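# Which Distances Allow Strongly Linear-Time Projection onto $\ell_1$ and $\ell_{1,\infty}$ Balls?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sra (2010) studied projections onto norm balls under separable distance-like functions, and conjectured that Euclidean projection onto the $\ell_{1,\infty}$ ball has no strongly linear-time algorithm. A recent algorithm of Condat disproves this. We show that the conjecture becomes true for every other $\ell_p^p$ function, and for every other Bregman divergence whose generator $\varphi$ is analytic with $\varphi''>0$. Our lower bounds are unconditional, in the model with $+,-,\times,\div$ and comparisons, but no radicals. They hold already for deciding which of the $N$ entries are zeroed and which are unchanged. For Itakura–Saito divergences this task has worst-case complexity between $\Omega(N\log\log N)$ and $O(N\log N)$. The remaining non-Euclidean distances, including Kullback–Leibler, need $\Omega(N^2)$ operations. For the $\ell_1$ ball, with $\varphi'(0+)$ finite, the linear, intermediate and at least quadratic regimes occur according as $1/\varphi''$ is affine, quadratic, or neither.

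---

## 1 Introduction

We study the generalized projection problem of Sra [14],

$$\min_{X}\quad F(X,Y)=\sum\nolimits_{i,j}f(x_{ij},y_{ij})\quad\text{s.t.}\quad \|X\|_{1,\infty}=\sum\nolimits_i\max\nolimits_j|x_{ij}|\le\gamma. \tag{GPP}$$

Here $\gamma>0$, and $Y$ is a $d\times n$ matrix with $N=dn$ entries. The case $n=1$ is projection onto the $\ell_1$ ball. The entries of $Y$ lie in an interval $(0,\omega)$, with $\omega\le\infty$, and those of $X$ range over $[0,\omega)$. The function $f$ is the same for all entries and comes from one of the two families singled out in [14]:

- *$\ell_p^p$ functions*: $f(x,y)=|x-y|^p/p$, with real $p>1$ and $\omega=\infty$.
- *Bregman divergences*: $f(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)$. We assume that $\varphi$ is real analytic with $\varphi''>0$ on $(0,\omega)$, and call such a divergence *analytic*. We set $\varphi(0)=\varphi(0+)$, possibly $+\infty$, and write
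$$\psi=\varphi',\qquad V=1/\varphi''.$$

The Euclidean case is $p=2$, or $V$ constant. For this case Sra conjectured that no strongly linear-time algorithm exists [14, §3.3.1], and Condat [6] has since found one. We ask: *for which distances is the conjecture true?*

The solution of (GPP) is usually irrational in the data, so demanding the solution itself would give a negative answer for a trivial reason. We demand only its **pattern**, which says for each entry whether $x^*_{ij}=0$, $x^*_{ij}=y_{ij}$, or neither. This is the information that a breakpoint search obtains before its final root-finding step.

Our algorithms are algebraic computation trees. They use $+,-,\times,\div$, arbitrary real constants and three-way sign tests, all at unit cost. Lower bounds include the possibility that no finite tree exists. Implied constants may depend on $f$.

**Theorem 1 ($\ell_{1,\infty}$ ball).** *Let $f$ be an $\ell_p^p$ function or an analytic Bregman divergence. In the worst case over matrices with at most $N$ entries, the cost of finding the pattern is*

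1. *$O(N)$ if $f$ is Euclidean (Condat [6]);*
2. *$\Omega(N\log\log N)$ and $O(N\log N)$ if $f$ is a Bregman divergence with $V(x)=\beta(x-\zeta)^2$;*
3. *$\Omega(N^2)$ in all other cases.*

*The lower bounds hold for matrices with at most three columns.*

**Theorem 2 ($\ell_1$ ball).** *Let $f$ be an analytic Bregman divergence with $\psi(0+)$ finite. The worst-case cost of finding the pattern for vectors of length $N$ is*

1. *$O(N)$ if $V$ is a polynomial of degree at most one;*
2. *$\Omega(N\log\log N)$ and $O(N\log N)$ if $V$ is a polynomial of degree two;*
3. *$\Omega(N^2)$ in all other cases.*

The cases omitted from Theorem 2 are easy. If $\psi(0+)=-\infty$, no entry is ever zeroed. Every $\ell_p^p$ projection onto the $\ell_1$ ball equals the Euclidean one.

The table gives examples, with "intermediate" meaning case 2. The shift $\delta$ is positive, and in the last column it may also be zero.

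| Distance | $V(x)$ | $\ell_1$ ball | $\ell_{1,\infty}$ ball |
|---|---|---|---|
| Euclidean | $1$ | $O(N)$ | $O(N)$ |
| Kullback–Leibler, $\varphi=(x+\delta)\log(x+\delta)$ | $x+\delta$ | $O(N)$ | $\Omega(N^2)$ |
| Itakura–Saito, $\varphi=-\log(x+\delta)$ | $(x+\delta)^2$ | intermediate | intermediate |
| $\varphi'=\arctan$ | $1+x^2$ | intermediate | $\Omega(N^2)$ |
| $\varphi=x^p/p$, $1<p\ne2$ | $x^{2-p}/(p-1)$ | $\Omega(N^2)$ | $\Omega(N^2)$ |
| $\ell_p^p$, $p\ne2$ | | $O(N)$ | $\Omega(N^2)$ |

The model matters in case 3. The $O(N\log N)$ search for the $\ell_1$ ball in [14, Algorithm 2] solves scalar equations, for instance by taking cube roots, at unit cost. Our bound shows that replacing these solves by exact arithmetic is expensive. In case 2 the search uses only rational formulas, and linear time is still impossible.

### 1.1 Related Work

Median search gives linear-time Euclidean projection onto the $\ell_1$ ball [3]. For the $\ell_{1,\infty}$ ball, Quattoni et al. [13] obtained $O(N\log N)$ and Condat [6] obtained $O(N)$, both in the model used here. Herbster and Warmuth [8] and Krichene et al. [10] give linear and expected linear-time methods for truncated or shifted Kullback–Leibler projections. Theorem 2(1) is therefore essentially known. For general Bregman divergences, the methods of [10, 11, 14] are approximate. Our contribution is the lower bounds and the resulting classification.

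Hochbaum [9] showed that integer or $\epsilon$-accurate solutions of general nonquadratic allocation problems require a number of operations that grows with the budget or with $1/\epsilon$. That obstruction does not apply to patterns. For semialgebraic $f$, quantifier elimination finds the pattern at a cost depending only on $N$.

We use Ben-Or's bound on connected components [2] and the knapsack arrangement of Dobkin and Lipton [7]. It is a known principle that a decision tree must compute a multiple of the equation of a boundary hypersurface, and limits of cheap polynomials have been used in this connection [4, 5]. Lemma 6 below is an analogue of Strassen's bound for multipoint evaluation [15].

Under the correspondence between Bregman divergences and exponential families [1], $V$ is the variance function. The condition $\deg V\le2$ is thus the one that defines Morris's families [12].

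## 2 Efficiently finding the pattern

Let $h(x,y)=-\partial_xf(x,y)$ for $0<x\le y$. This equals $(y-x)^{p-1}$ or $\psi(y)-\psi(x)$. For row $i$, put

$$H_i(t)=\sum\nolimits_{j:\,y_{ij}>t}h(t,y_{ij}).$$

On $(0,\max_jy_{ij}]$ this function is continuous and decreases strictly to zero. For $\theta\ge0$, define the *level* $t_i(\theta)$ as the solution of $H_i(t)=\theta$ in that interval, or as $0$ if $\theta\ge H_i(0+)$.

The sum $S(\theta)=\sum_it_i(\theta)$ is continuous, decreases strictly while positive, and tends to zero. Let $\theta^*$ solve $S(\theta^*)=\gamma$ if $\gamma<S(0)$, and let $\theta^*=0$ otherwise. Then

$$\operatorname{sgn}(\theta^*-\theta)=\operatorname{sgn}(S(\theta)-\gamma)\qquad(\theta>0).\tag{2.1}$$

The following optimality conditions are those of [14].

**Lemma 3.** *The matrix $X(\theta)$ with entries $\min(y_{ij},t_i(\theta))$ minimizes $F(X,Y)+\theta\|X\|_{1,\infty}$, and $X(\theta^*)$ solves (GPP). Entry $(i,j)$ of the solution is unchanged if and only if $\theta^*\le H_i(y_{ij})$. It is zero if and only if $\theta^*\ge H_i(0+)$.*

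*Proof.* If row $i$ is bounded by $t$, its best entries are $\min(y_{ij},t)$. The resulting cost is convex in $t$ with derivative $-H_i(t)$, so $t_i(\theta)$ minimizes this cost plus $\theta t$. The matrix $X(\theta^*)$ is feasible and satisfies complementary slackness. The last two claims follow from the monotonicity of $H_i$. □

### 2.1 Algorithms for the $\ell_1$-norm

For a Bregman divergence, define the scalar shrinkage map

$$R_\theta(y)=\psi^{-1}(\psi(y)-\theta).$$

Suppose that $\psi(0+)$ is finite and that $V$ is a polynomial of degree at most two. Since $1/V$ is integrable at zero, $V(0)>0$. Scaling $\varphi$ and adding a linear function, we may assume $\psi(0)=0$ and $V(x)=1+ax+bx^2$. Then

$$R_{\psi(s)}(y)=\frac{y-s}{1+as+bsy}\qquad(0<s\le y<\omega).\tag{2.2}$$

Indeed, the left side solves $dx/dy=V(x)/V(y)$ with $x(s)=0$. So does the right side: if $D$ is its denominator, then $dx/dy=V(s)/D^2$ and $V(x)=V(y)V(s)/D^2$. The two sides agree while $D>0$, which holds at $y=s$. Since the left side stays finite, $D$ never reaches zero.

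By Lemma 3, an entry of value $s$ is zeroed exactly when

$$\sum\nolimits_{i:\,y_i>s}\frac{y_i-s}{1+as+bsy_i}\ge\gamma.$$

Sorting and binary search therefore find the pattern in $O(N\log N)$ operations.

If $b=0$, the entries already known to survive enter this test only through their number and their sum. Testing the median of the undecided entries then costs time proportional to their number and decides at least half of them. The total is $O(N)$. This proves the upper bounds in Theorem 2.

### 2.2 Algorithms for the $\ell_{1,\infty}$-norm

If $V=\beta(x-\zeta)^2$, we may take $\psi(x)=-1/(\beta(x-\zeta))$, so $\psi$ and $\psi^{-1}$ are both rational. Sorting and prefix sums give all the breakpoints $H_i(y_{ij})$ and $H_i(0+)$. For $\theta<H_i(0+)$,

$$t_i(\theta)=\psi^{-1}\Big(\frac{\sum_{j\in A}\psi(y_{ij})-\theta}{|A|}\Big),\qquad A=\{j:H_i(y_{ij})\le\theta\}.$$

Thus $S(\theta)$ costs $O(N)$ operations. Binary search over the sorted finite breakpoints proves the upper bound in Theorem 1(2).

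## 3 Lower bounds for threshold problems

Let $I,J$ be open intervals. Let $g:J\times I\to(0,\infty)$ and $r:I\times I\to[0,\infty)$ be continuous, with $g$ analytic in its first argument.

The **threshold problem** takes *data* $y\in J^m$, *markers* $s\in I^K$ and a number $\gamma>0$. For each $j$ it asks whether $\gamma$ lies above or below

$$\Phi_j=\sum\nolimits_{i=1}^mg(y_i,s_j)+\sum\nolimits_{k=1}^Kr(s_k,s_j).\tag{3.1}$$

Either answer is allowed at equality. Section 4 embeds this problem in (GPP).

Carrying numerators and denominators separately removes divisions at a constant-factor cost. We may therefore assume that every test node $v$ branches on the sign of a polynomial $P_v$. When we restrict the inputs and some $P_v$ becomes identically zero, we treat $v$ as a non-branching node. Write $\tau(v)$ for the depth of $v$.

**Ben-Or's theorem [2].** *If a tree of depth $T$ decides membership in $W\subseteq\mathbb R^k$, then $W$ has at most $2^{O(T+k)}$ connected components. The implied constant is absolute.*

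Let $L(G)$ be the least number of operations $+,-,\times$ that compute a polynomial $G$ from its variables and real constants.

### 3.1 Nonrational thresholds

**Proposition 4.** *If $g(\cdot,s)$ is not a rational function for some $s\in I$, then the threshold problem with $K=1$ needs $\Omega(m^2)$ operations.*

*Proof.* Fix this $s$, and write $g=g(\cdot,s)$ and $\Phi(y)=\sum_ig(y_i)+r(s,s)$.

*Step 1: a test vanishes on the threshold.* Choose $y^\circ\in J^m$ so that each of the finitely many analytic functions $P_v(y,\Phi(y))$ either vanishes identically or is nonzero at $y^\circ$. On the input $(y^\circ,\Phi(y^\circ))$, some test $v$ evaluates to zero. Otherwise inputs on both sides of the threshold would reach the same leaf. Shifting the last variable of $P_v$ gives a polynomial $G\ne0$ with $L(G)\le\tau(v)+1$ and

$$G\big(y,\ g(y_1)+\dots+g(y_m)\big)=0\qquad(y\in J^m).\tag{3.2}$$

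*Step 2: it vanishes on all conjugate thresholds.* Fix $y_2,\dots,y_m\in J$ so that $G$ remains nonzero in its other two variables. Then (3.2) shows that $g$ is algebraic. By analyticity, its graph lies on an irreducible curve $Z=\{P(y,x)=0\}\subset\mathbb C^2$. Since $g$ is not rational, $\deg_xP\ge2$.

A polynomial that vanishes on the graph of $g$ vanishes on all of $Z$. Applying this to one coordinate of (3.2) at a time gives

$$G(y,\ x_1+\dots+x_m)=0\quad\text{whenever all }(y_i,x_i)\in Z.\tag{3.3}$$

Take two distinct holomorphic branches $g_0,g_1$ of $Z$ over a disc on which the discriminant and leading coefficient of $P$ in $x$ do not vanish. Their difference is nonconstant. If it were a constant $\kappa\ne0$, then $P(y,x+\kappa)$ would vanish on $Z$, and the finite root set of $P(y,\cdot)$ would be closed under adding $\kappa$.

Shrink the disc so that $g_1-g_0$ is biholomorphic on it, and let $\kappa$ be one of its values. For some $\delta>0$ there is then an injective holomorphic function $\eta$ on $|\xi|<\delta$ such that

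$$g_1(\eta(\xi))=g_0(\eta(\xi))+\kappa+\xi.$$

*Step 3: a knapsack arrangement.* Put $k=\lfloor m/2\rfloor$ and

$$\widetilde G(\xi,z)=G\Big(\eta(\xi_1),\dots,\eta(\xi_m),\ z+k\kappa+\sum\nolimits_ig_0(\eta(\xi_i))\Big).$$

This is $G$ composed with an open holomorphic map, so it is not identically zero. Hence it vanishes on no nonempty open subset of $(-\delta,\delta)^m\times\mathbb R$.

Consider the surjective linear map $(\xi,z)\mapsto u\in\mathbb R^{k+1}$ given by

$$u_0=z-\sum\nolimits_{i\le k}\xi_{2i},\qquad u_i=\xi_{2i-1}-\xi_{2i}\quad(1\le i\le k).$$

In (3.3), use the branch $g_1$ for exactly one index of each pair $\{2i-1,2i\}$, and $g_0$ for all other indices. This shows that $\widetilde G=0$ whenever

$$u_0=\sum\nolimits_{i\in A}u_i\quad\text{for some }A\subseteq\{1,\dots,k\}.$$

These hyperplanes cut out at least $2^{k(k-1)/2}$ open cones [7]. Indeed, every region for $k-1$ contains a point with distinct subset sums, and varying $u_k$ over that point meets $2^{k-1}+1$ regions. Each cone contains the image of a point of $(-\delta,\delta)^m\times\mathbb R$ at which $\widetilde G\ne0$.

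*Step 4: counting components.* The graphs of $g_0$ and $g_1$ over the disc are connected components of a semialgebraic set, hence semialgebraic. So is the arc

$$\Gamma=\{(\xi,\eta(\xi),g_0(\eta(\xi))):-\delta<\xi<\delta\}\subset\mathbb R\times\mathbb C^2,$$

which does not depend on $m$. Let $W\subset\mathbb R^{5m+1}$ consist of the points $((\xi_i,y_i,x_i)_{i\le m},z)\in\Gamma^m\times\mathbb R$ with

$$G\Big(y,\ z+k\kappa+\sum\nolimits_ix_i\Big)\ne0.$$

Membership in $W$ can be decided in $O(L(G)+m)$ real operations. By Step 3, $W$ maps continuously into the complement of the arrangement, and its image meets every region. Ben-Or's theorem gives $L(G)=\Omega(m^2)$, and hence $\tau(v)=\Omega(m^2)$. □

### 3.2 Thresholds with a moving pole

Now suppose that

$$g(y,s)=\alpha(s)+\frac{\varrho(s)}{y-\pi(s)},\qquad \varrho(s)\ne0,\quad \pi:I\to\mathbb R\text{ injective}.\tag{3.4}$$

Any one threshold is now cheap to test. We first show that testing $B$ of them costs $\Omega(m\log B)$ for large $B$. We then arrange the markers in nested clusters, so that an algorithm must make further exact tests at every scale.

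Collapsing a cluster requires limits of polynomials. Let $\underline L(G)$ be the least $\ell$ such that $G$ is a limit, uniformly on compact sets, of scalar multiples of polynomials with $L\le\ell$. The condition $\underline L\le\ell$ is preserved by such limits, by scaling, and by fixing variables.

**Lemma 5.** *For a polynomial $G$ on $\mathbb R^k$, the set $\{G\ne0\}$ has at most $2^{O(\underline L(G)+k)}$ connected components.*

*Proof.* Pick a point in each component, a ball containing these points, and $\delta>0$ such that $|G|>2\delta$ at all of them. Choose $G_1$ with $L(G_1)\le\underline L(G)+1$ and $|G-G_1|<\delta$ on the ball. The part of the ball where $|G_1|>\delta$ contains the chosen points and lies in $\{G\ne0\}$. Apply Ben-Or's theorem to this set. □

**Lemma 6.** *Assume (3.4). Let $B\ge4$ be even and $m\ge2B$. Let $\sigma_1,\dots,\sigma_B\in I$ be distinct, and let $r_1,\dots,r_B$ be real. If a polynomial $G(y,\gamma)\ne0$ vanishes on all $B$ graphs*

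$$\gamma=r_j+\sum\nolimits_ig(y_i,\sigma_j),\qquad y\in J^m,$$

*then $\underline L(G)\ge c_1m\log B-c_2m$, for absolute constants $c_1,c_2>0$.*

*Proof.* Number the poles $\pi_j=\pi(\sigma_j)$ increasingly, and fix $\gamma$ with $G(\cdot,\gamma)\ne0$. Vanishing on a graph is an identity of rational functions, so it extends beyond $J^m$. Hence there are constants $\kappa_j$ such that $G(y,\gamma)=0$ whenever, for some $j$,

$$C_j(y):=\sum\nolimits_i\frac1{y_i-\pi_j}=\kappa_j.$$

Assign to each of the first $m-B$ variables one of the $B/2$ intervals $(\pi_{2k-1},\pi_{2k})$. This gives $(B/2)^{m-B}$ disjoint open boxes. Fix the last $B$ variables, one just to the left of each $\pi_{2k-1}$ and one just to the right of each $\pi_{2k}$. If they are close enough to the poles, the centre of every box satisfies

$$C_{2k-1}<\kappa_{2k-1},\qquad C_{2k}>\kappa_{2k}\qquad(1\le k\le B/2).\tag{3.5}$$

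The admissible choices form a nonempty open set, so we can also ensure that the resulting restriction $G_0$ of $G$ is nonzero.

Let $O$ be the nonempty open subset of one box defined by (3.5). On the box, every term of $C_{2k-1}$ is bounded below and every term of $C_{2k}$ is bounded above. If a coordinate approaches a left endpoint $\pi_{2k-1}$, then $C_{2k-1}\to+\infty$. If it approaches a right endpoint $\pi_{2k}$, then $C_{2k}\to-\infty$.

Thus the closure of $O$ lies inside the box, and $G_0$ vanishes on the boundary of $O$. Each box therefore contains a whole component of $\{G_0\ne0\}$. Lemma 5 completes the proof. □

**Proposition 7.** *Assume (3.4). For every large $d$ there are $m,K$ with $m+K=d$ for which the threshold problem needs $\Omega(d\log\log d)$ operations.*

*Proof.* Let $B$ be the largest even integer with $B^B\le d/2$, so that $\log B=\Theta(\log\log d)$. Put $K=B^B$ and $m=d-K$. Fix $s_0\in I$. Index the markers by the words $w$ of length $B$ over $\{1,\dots,B\}$, and substitute

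$$s_w=s_0+w_1\epsilon_1+\dots+w_B\epsilon_B.$$

Every remaining test is a nonzero polynomial $P_v(y,\gamma,\epsilon_1,\dots,\epsilon_B)$.

*Step 1: leading coefficients.* For any such polynomial $P$, put $P^{[B]}=P$. Let $P^{[k-1]}$ be the coefficient of the lowest power of $\epsilon_k$ occurring in $P^{[k]}$. Thus

$$P^{[k]}=\epsilon_k^{\,\nu}\big(P^{[k-1]}+\epsilon_kQ\big)\tag{3.6}$$

for an integer $\nu\ge0$ and a polynomial $Q$. These operations respect products.

Suppose that every real specialization of the $\epsilon$'s in $P$ has $L\le\ell$. Then every real specialization of the $\epsilon$'s in $P^{[k]}$ has $\underline L\le\ell$. This follows by downward induction, dividing (3.6) by $\epsilon_k^\nu$ and letting $\epsilon_k\to0$.

*Step 2: choosing the scales.* We choose numbers $e_1,\dots,e_B>0$ and points $y^0,\dots,y^B\in J^m$ successively. Given the choices up to stage $k$, define, for each word $w$ of length $k$,

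$$\sigma_w=s_0+\sum_{l\le k}w_le_l,\qquad \Phi_w(y)=\sum_ig(y_i,\sigma_w)+B^{B-k}\sum_{|u|=k}r(\sigma_u,\sigma_w),$$

$$z_w=(y^k,\Phi_w(y^k)),\qquad P_{v,k}(y,\gamma)=P_v^{[k]}(y,\gamma,e_1,\dots,e_k).$$

Thus $\Phi_w$ is the threshold of the cluster $w$ when all finer scales are collapsed. We require the following for all $v$ and all $w$ of length $k$.

- (a) $\sigma_w\in I$, and $P_{v,k}$ is a nonzero polynomial.
- (b) If $w=w'j$ and $P_{v,k-1}(z_{w'})\ne0$, then $P_{v,k}(z_w)$ has the same sign.
- (c) If $P_{v,k}(z_w)=0$, then $P_{v,k}$ vanishes on the whole graph of $\Phi_w$.

At stage $0$, condition (a) is automatic and (b) is empty. At stage $k\ge1$, equation (3.6) and the continuity of $g$ and $r$ give (a) and (b) whenever $e_k$ is small enough and $y^k$ is close enough to $y^{k-1}$. With $e_k$ fixed, condition (c) only excludes the zeros of finitely many nonzero rational functions of $y^k$. So all three conditions can be met.

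*Step 3: the first exact test.* For $|w|=k$, walk down the tree following the signs of $P_{v,k}(z_w)$. Stop at the first zero, or at a leaf, and call the final node $v_w$. By (b), $v_w$ lies on the path to each $v_{wj}$.

For $|w|=B$, the walk follows the actual computation on an input lying on a threshold. It cannot reach a leaf, since inputs on both sides of the threshold would then reach that leaf. Consequently no $v_w$ is a leaf, whatever the length of $w$. By (c), $P_{v_w,|w|}$ vanishes on the graph of $\Phi_w$.

*Step 4: running $B$ continuations together.* Write $\tau_w=\tau(v_w)$, and let $|w|=k-1$. The paths to $v_{w1},\dots,v_{wB}$ share the path to $v_w$. Execute this common part once and then each continuation. For every real $\epsilon$, this computes $\prod_jP_{v_{wj}}$ in at most

$$\tau_w+\sum\nolimits_j(\tau_{wj}-\tau_w)+B$$

operations. By Step 1, the same number bounds $\underline L(G)$ for $G=\prod_jP_{v_{wj},k}$.

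The polynomial $G$ is nonzero and vanishes on the graphs of $\Phi_{w1},\dots,\Phi_{wB}$, whose parameters $\sigma_{wj}$ are distinct. Lemma 6 gives

$$\tau_w+\sum\nolimits_j(\tau_{wj}-\tau_w)\ \ge\ \Lambda:=c_1m\log B-c_2m-B.\tag{3.7}$$

Let $\bar\tau_k$ be the average of $\tau_w$ over words of length $k$. These averages are nondecreasing in $k$. Averaging (3.7) yields

$$\bar\tau_k-\bar\tau_{k-1}\ \ge\ \frac{\Lambda-\bar\tau_{k-1}}B\ \ge\ \frac{\Lambda-\bar\tau_B}B.$$

Summing over $k=1,\dots,B$ gives $\bar\tau_B\ge\Lambda/2=\Omega(d\log\log d)$. □

## 4 Lower bounds for (GPP)

Each hard instance has one row for every datum $y_i$ and one for every marker $s_j$. The row of $s_j$ has a breakpoint $\theta(s_j)>0$, at which the status of the entry $s_j$ changes. By Lemma 3 and (2.1), the pattern reveals on which side of $S(\theta(s_j))$ the number $\gamma$ lies.

Let $g(y,s)$ be the level of the row of $y$ at $\theta(s)$, and let $r(s',s)$ be the level of the row of $s'$ at $\theta(s)$. Both are continuous, and $S(\theta(s_j))$ is exactly (3.1). So an algorithm for the pattern solves the threshold problem.

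Fix $c\in(0,\omega)$ and put $q=p-1$. We use four constructions.

| | Data row | Marker row | $\theta(s)$ | Level $g=g(y,s)$ |
|---|---|---|---|---|
| (A) | $(y)$ | $(s)$ | $\psi(s)-\psi(0+)$ | $R_{\theta(s)}(y)$ |
| (B) | $(y,y)$ | $(c,s)$ | $\psi(c)-\psi(s)$ | $R_{\theta(s)/2}(y)$ |
| (C) | $(y,c)$ | $(c,s)$ | $\psi(c)-\psi(s)$ | $2\psi(g)=\psi(y)+\psi(s)$ |
| (D) | $(y,2,2)$ | $(2,s,s)$ | $(2-s)^q$ | $(y-g)^q+2(2-g)^q=\theta(s)$ |

Constructions (A)–(C) are for Bregman divergences, and (D) is for $\ell_p^p$ functions.

In (A) and (B), take $I=(0,c)$ and $J=(c,\omega)$. Then $\theta(s)$ takes all sufficiently small positive values. In (C), take for $I$ and $J$ small neighbourhoods of $c/2$ and $c$. In (D), take small neighbourhoods of $1$ and $2$. In each case $g$ is positive and smaller than every entry of the data row. This justifies the last column, and $g$ is analytic by the implicit function theorem.

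### 4.1 GPP with the $\ell_1$-norm

**Lemma 8.** *If $R_\theta$ agrees with a rational function on $(c,\omega)$ for every sufficiently small $\theta>0$, then $V$ is a polynomial of degree at most two.*

*Proof.* The map $R_\theta$ is analytic on the interval $\{y\in(0,\omega):\psi(y)-\theta>\psi(0+)\}$, so it is rational on all of it. It is nonconstant and equals the $k$-fold iterate of $R_{\theta/k}$. Degrees multiply under composition, so $\deg R_\theta$ is a perfect $k$-th power for every $k$. Hence $\deg R_\theta=1$.

Every rational function of degree one satisfies $2R'R'''=3(R'')^2$. The map $R_\theta(y)$ is jointly analytic near $\theta=0$, with

$$R_\theta(y)=y-\theta V(y)+O(\theta^2).$$

Comparing the coefficients of $\theta$ in the differential identity gives $V'''=0$. □

*Proof of Theorem 2.* The upper bounds are in Section 2.1. For the lower bounds use construction (A).

If $V$ is not a polynomial of degree at most two, Lemma 8 provides an $s$ for which $g(\cdot,s)$ is not rational. Proposition 4 gives $\Omega(N^2)$.

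If $\deg V=2$, then $b\ne0$ in (2.2). The nonconstant function $g(\cdot,s)$ has the form (3.4), with pole $\pi(s)=-1/(bs)-a/b$. Proposition 7 gives $\Omega(N\log\log N)$. □

### 4.2 GPP with the $\ell_{1,\infty}$-norm

Clipping two entries to a common level averages their values of $\psi$, as construction (C) shows. This gives the arithmetic mean for the Euclidean distance, the harmonic mean for Itakura–Saito, and the geometric mean for Kullback–Leibler. The mean must now be rational as well.

**Lemma 9.** *Let $V$ be a polynomial of degree at most two. If $g(\cdot,s)$ in (C) is rational for some $s$, then $V$ is constant or $V=\beta(x-\zeta)^2$.*

*Proof.* Otherwise $V$ has a simple complex zero $\zeta$. Then $1/V$ is a constant multiple of $M'/M$, where $M=x-\zeta$ if $\deg V=1$, and $M=(x-\zeta)/(x-\zeta')$ if $\zeta'$ is a second zero.

Differentiating the equation in (C) gives $2g'/V(g)=1/V(y)$. Hence $(M\circ g)^2/M$ is a nonzero constant. This is impossible, because the square of a rational function has no simple zero. □

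**Lemma 10.** *If $g(\cdot,1)$ in (D) is rational, then $p=2$.*

*Proof.* Put $u=y-g$ and $v=2-g$, and let $U=u^q$ and $W=v^q$ on $J$. Then

$$u-v=y-2,\qquad U+2W=1.$$

If one of $u,v$ were constant, both would be, which is impossible. The ratio $u/v$ is also nonconstant, because it equals $1$ exactly at $y=2$.

Differentiation gives $Uu'/u+2Wv'/v=0$. Together with $U+2W=1$, this is a nonsingular linear system over the field of rational functions. So $U$ and $W$ are rational. Comparing residues in $U'/U=qu'/u$ shows that $q$ is a rational number. Therefore $|U|=|u|^q$ and $|W|=|v|^q$ throughout the complex plane.

At any pole of $u$ or $v$, including infinity, the identity $U+2W=1$ forces $|u/v|\to2^{1/q}\ne1$. Thus $u$, $v$ and $u-v$ have poles of the same order there. Since $u-v=y-2$, both $u$ and $v$ are affine.

Finally, $u^{q-1}u'+2v^{q-1}v'=0$ shows that $(u/v)^{q-1}$ is constant. Hence $q=1$. □

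*Proof of Theorem 1.* Case 1 is [6, Theorem 1], which computes the Euclidean projection exactly in $O(N)$ arithmetic operations and comparisons.

In case 2, the upper bound is in Section 2.2. For the lower bound, note that

$$R_\theta(y)=\zeta+\frac{y-\zeta}{1+\beta\theta(y-\zeta)}.$$

So construction (B) satisfies (3.4) with $\pi(s)=\zeta-2/(\beta\theta(s))$, and Proposition 7 applies.

In case 3, one of the constructions has a nonrational level function:

- If $V$ is not a polynomial of degree at most two, use (B) and Lemma 8.
- For the remaining Bregman divergences, use (C) and Lemma 9.
- For $\ell_p^p$ with $p\ne2$, use (D) and Lemma 10.

Proposition 4 applies in each case. Since there are at most three columns, we may take $m=\Theta(N)$. □

### 4.3 Implication for proximity operators

Sra also considers the proximity problem $\min_XF(X,Y)+\lambda\|X\|_{1,\infty}$, and observes that projection appears somewhat harder [14, §3]. For exact patterns the gap can be proved.

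**Corollary 11.** *Let $f$ be an $\ell_p^p$ function with integer $p\ge3$, or an analytic Bregman divergence whose generator is a polynomial of degree at least three. For the $\ell_{1,\infty}$-norm, the pattern of the proximity problem can be found in $O(N)$ operations, whereas that of (GPP) needs $\Omega(N^2)$ in the worst case.*

*Proof.* The lower bound is Theorem 1(3). By Lemma 3, the proximity pattern is determined by comparing $\lambda$ with $H_i(0+)$ and with the numbers $H_i(y_{ij})$. Here $h(t,y)$ is a polynomial of fixed degree. In a median search on one row, the entries known to lie above the level can therefore be summed into one polynomial in $t$ with $O(1)$ coefficients. Each row takes linear time. □

On positive data, this covers all three non-Euclidean test functions in [14, §5].

## 5 Further extensions

**Randomization.** The lower bounds also hold for the expected cost of algorithms that never err and whose random choices each have finitely many outcomes. Randomized median search is of this kind.

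To see this, remove divisions and stop the algorithm after $M$ steps, counting random choices as steps. The result is a mixture of finitely many trees. The points and scales in Section 3 can be chosen for all of these trees at once.

In Proposition 4, take $M=m^2$. On the chosen input, each tree either is stopped or reaches a test of depth $\Omega(m^2)$. In Proposition 7, take $M\ge\Lambda$. A node $v_{wj}$ may now be a stopped leaf, but then (3.7) holds trivially. So every tree takes at least $\Lambda/2$ steps on average over the same inputs $z_w$, $|w|=B$.

**Open problems.** We have not settled:

1. the exact order, between $N\log\log N$ and $N\log N$, in the intermediate cases;
2. whether the intermediate lower bound survives unit-cost radicals; and
3. whether any distance in the $\Omega(N^2)$ cases admits a polynomial number of operations.

## 6 Conclusions

Among $\ell_p^p$ functions and analytic Bregman divergences, only the Euclidean distance allows the pattern of an $\ell_{1,\infty}$ projection to be found with linearly many arithmetic operations and comparisons. Within these families, Sra's conjecture fails only for the distance for which it was stated. For the $\ell_1$ ball and analytic divergences with $\psi(0+)$ finite, linear time is possible exactly when $1/\varphi''$ is affine, that is, for divergences of Euclidean or Kullback–Leibler type.
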